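# A short proof that weak common noise synchronizes phase oscillators with a $C^2$ sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Teramae and Tanaka on identical uncoupled oscillators driven by common white noise. The setting is their reduced phase equation with a twice continuously differentiable phase sensitivity. For weak noise, the Lyapunov exponent exists, is non-positive, and equals to leading order minus the noise-weighted mean square slope of the sensitivity. The proof follows the length of the arc between two oscillators and uses no stationary distribution or Fokker–Planck equation. If the sensitivity has least period $2\pi$ and the noise matrix is a small multiple of a fixed positive definite matrix, the same estimate gives almost sure synchronization from any two initial phases.

---

Oscillators that never interact can fall into step when they share a random input. Neurons repeat their spike times when a fluctuating current is replayed [1], and separate animal populations rise and fall together under the same weather [2]. Following early work of Pikovsky [3], Teramae and Tanaka [4] explained why the effect is so common. After phase reduction, weak white noise produces a non-positive Lyapunov exponent whenever the phase sensitivity is twice differentiable, and the exponent is given by a simple integral.

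The usual arguments pass through the probability density of the phase. The derivation in Ref. [4] exchanges a time average for an ensemble average, writes down the stationary density, and replaces it by a constant. The replacement is not estimated, and the expression for the density is singular where the noise coefficient vanishes. A rigorous analysis of the density needs a separate treatment of such zeros [5]. Moreover, the exponent describes only infinitesimal phase differences, and finite ones have called for a further argument, such as averaging the Fokker–Planck equation of a pair [6].

Here we work with the arc between two oscillators instead. The logarithm of its length drifts at a rate made of two terms: a difference quotient, whose average around the circle is zero, and minus a square. For weak noise, one application of Itô's formula removes the first term, for arcs of every length at once. An arc of length zero then gives the formula of Ref. [4]. Two complementary arcs give synchronization, modulo the least period of the sensitivity, when the noise is nondegenerate and the sensitivity is not constant.

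For identical limit-cycle oscillators with a common additive noise $\xi$, phase reduction [4,7] leads to the Stratonovich equation

$$
\dot\phi_i=\omega+Z(\phi_i)\cdot\xi(t). \tag{1}
$$

As in Ref. [4], this equation is the object of the analysis. We assume that $\omega>0$ and that the vector function $Z$ is $2\pi$-periodic and of class $C^2$. The noise is $\xi=\dot W$, where $W$ is a Brownian motion with covariance $2Dt$ and $D$ is positive semidefinite. We measure its strength by $\varepsilon=\sum_{l,m}|D_{lm}|$ and regard phases as real numbers. The Itô form of Eq. (1) is

$$
d\phi=[\omega+c(\phi)]\,dt+Z(\phi)\cdot dW,\qquad c=Z'\cdot DZ. \tag{2}
$$

Its coefficients are Lipschitz, so its solutions are unique and have the strong Markov property [8]. An infinitesimal phase difference is stretched by the factor $\psi$ that solves

$$
d\psi=\psi\,[c'(\phi)\,dt+Z'(\phi)\cdot dW],\qquad \psi(0)=1. \tag{3}
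$$

**Theorem.** *Fix $\omega$ and $Z$ as above.*

*(i) If $\max|c|<\omega$, which holds for small $\varepsilon$, then $t^{-1}\log\psi(t)$ converges almost surely to a constant $\lambda$ that does not depend on the initial phase. As $\varepsilon\to0$,*

$$
\lambda=-\frac1{2\pi}\int_0^{2\pi}Z'\cdot DZ'\,d\phi+o(\varepsilon). \tag{4}
$$

*(ii) If $\max|c|<\omega$, then $\lambda\le0$, with equality if $Z$ is constant.*

*(iii) Let $Z$ be nonconstant with least period $\ell$, and let $D/\varepsilon$ be a fixed positive definite matrix. For all sufficiently small $\varepsilon$ we have $\lambda<0$, and any two solutions whose initial difference is not in $\ell\mathbb Z$ satisfy, almost surely,*

$$
\lim_{t\to\infty}\frac1t\log\operatorname{dist}\big(\phi_2(t)-\phi_1(t),\,\ell\mathbb Z\big)=\lambda. \tag{5}
$$

*The synchronous state is also stable. As the initial difference tends to $0$, the probability that the difference stays in a prescribed neighborhood of $0$ and converges to $0$ tends to $1$.*

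Parts (i) and (ii) are the analytical result of Ref. [4]. Part (iii) is the precise form of its assertion that the initial conditions do not matter: when $\ell=2\pi$, any finite population synchronizes completely. That assertion does need the qualification on $\ell$. For $Z=\sin2\phi$, two phases that start $\pi$ apart remain so forever.

Throughout the proof, $M$ denotes a continuous martingale, not always the same one, with $M(0)=0$ and quadratic variation at most $Ct$, where $C$ does not depend on the initial phases. The exponential martingale inequality [8] states that

$$
\mathbb P\Big(\sup_{t\ge0}\,[M(t)-\gamma t]\ge x\Big)\le e^{-2\gamma x/C}\qquad(\gamma,x>0). \tag{6}
$$

Applied to $\pm M$, it shows that $M(t)=o(t)$ almost surely.

We start with the motion of an arc. Take two solutions $\phi$ and $\phi+\Delta$ with $0\le\Delta(0)\le2\pi$. For a periodic $C^1$ function $u$, write

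$$
u_\Delta(\phi)=\int_0^1u'(\phi+s\Delta)\,ds .
$$

This is the difference quotient $[u(\phi+\Delta)-u(\phi)]/\Delta$, extended continuously by $u_0=u'$. Subtracting the two copies of Eq. (2) gives $d\Delta=\Delta\,[c_\Delta\,dt+Z_\Delta\cdot dW]$, a linear equation with bounded coefficients. Hence $\Delta(t)=\Delta(0)\psi(t)$, where

$$
\log\psi(t)=\int_0^tG(\phi,\Delta)\,ds+M(t),\qquad G=c_\Delta-Z_\Delta\cdot DZ_\Delta . \tag{7}
$$

In particular, solutions keep their order. Since $\phi+2\pi$ is also a solution, $\Delta$ stays in $[0,2\pi]$. If $\Delta(0)=0$, then $\Delta\equiv0$ and $\psi$ is the solution of Eq. (3), so Eq. (7) covers finite and infinitesimal arcs together.

The function $G$ is continuous on the compact cylinder $(\mathbb R/2\pi\mathbb Z)\times[0,2\pi]$. The term $c_\Delta$ has zero mean over $\phi$, because $c'$ does. The mean of $G$ over $\phi$ is therefore $-Q(\Delta)$, where

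$$
Q(\Delta)=\frac1{2\pi}\int_0^{2\pi}Z_\Delta\cdot DZ_\Delta\,d\phi\ \ge0 .
$$

The key estimate says that $G$ may be replaced by its mean. *For every $\eta>0$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every arc satisfies*

$$
\log\psi(t)=-\int_0^tQ(\Delta)\,ds+M(t)+r(t),\qquad |r(t)|\le1+\eta\varepsilon t. \tag{8}
$$

To prove it, write $G+Q=\sum D_{lm}f_{lm}$, where the $f_{lm}$ are continuous, do not depend on $D$, and have zero mean over $\phi$. By the Weierstrass theorem, each $f_{lm}$ is within $\eta/4$ of a polynomial in $\cos\phi$, $\sin\phi$ and $\Delta$. Subtracting its mean over $\phi$ leaves a polynomial within $\eta/2$ of $f_{lm}$. Having zero mean, this polynomial equals $\omega\,\partial_\phi F_{lm}$ for another such polynomial $F_{lm}$. Thus $F=\sum D_{lm}F_{lm}$ satisfies

$$
|\omega\,\partial_\phi F-(G+Q)|\le\eta\varepsilon/2,
$$

and $F$ and its first two derivatives are $O(\varepsilon)$ on the cylinder. Apart from the term $\omega\,dt$ in $d\phi$, all drifts and covariation rates of $(\phi,\Delta)$ are also $O(\varepsilon)$. Itô's formula therefore gives

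$$
dF(\phi,\Delta)=[\,\omega\,\partial_\phi F+O(\varepsilon^2)\,]\,dt+dM, \tag{9}
$$

with constants that depend only on $\eta$, $\omega$ and $Z$. For small $\varepsilon$, we have $|F|\le1/2$ and the $O(\varepsilon^2)$ term is at most $\eta\varepsilon/2$ in absolute value. Integrating Eq. (9) shows that $\int_0^t(G+Q)\,ds$ differs from a martingale by at most $1+\eta\varepsilon t$. With Eq. (7), this proves Eq. (8).

Now put $\Delta\equiv0$ in Eq. (8). Almost surely, every limit point of $t^{-1}\log\psi(t)$ lies within $\eta\varepsilon$ of $-Q(0)$. This is Eq. (4), once we know that the limit exists.

Existence follows by cutting the path into laps. By periodicity we may take $\phi(0)\le0$. Let $\tau_k$ be the first time at which $\phi=2\pi k$, for $k\ge0$. Equation (2) gives $\liminf\phi(t)/t\ge\omega-\max|c|>0$, so the $\tau_k$ are finite and $\tau_k=O(k)$ almost surely. By the strong Markov property, the laps between successive $\tau_k$ are independent and identically distributed, with a law that does not involve $\phi(0)$. Their mean duration is finite, since otherwise $\tau_k/k\to\infty$. As $G$ is bounded, the strong law of large numbers gives

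$$
\frac1t\int_0^tG(\phi,0)\,ds\ \longrightarrow\ \frac{\mathbb E\int_{\tau_0}^{\tau_1}G(\phi,0)\,ds}{\mathbb E(\tau_1-\tau_0)}=:\lambda . \tag{10}
$$

The unfinished lap is negligible because $\tau_{k+1}/\tau_k\to1$. By Eq. (7), $t^{-1}\log\psi(t)$ has the same limit, and (i) is proved.

The sign of $\lambda$ comes from the finite length of the circle. Given $\eta>0$, uniform continuity provides a constant $K$ such that

$$
G(\phi,0)\le G(\phi,\Delta)+\eta+K\Delta
$$

on the cylinder. Cut the circle into $N$ equal arcs $(\phi_j,\Delta_j)$ and let them evolve, so that $\sum_j\Delta_j=2\pi$ at all times. No arc can stretch by more than a factor $N$, so Eq. (7) gives $\int_0^tG(\phi_j,\Delta_j)\,ds\le o(t)$. Summing the displayed inequality over $j$, averaging over time and using Eq. (10), we obtain

$$
N\lambda\le N\eta+2\pi K .
$$

Letting $N\to\infty$ and then $\eta\to0$ gives $\lambda\le0$. If $Z$ is constant, then $G\equiv0$ and $\lambda=0$. This proves (ii).

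For (iii), we apply Eq. (8) to two arcs. Shifting a solution by $\ell$ gives a solution, so we may assume that $0<\Delta(0)<\ell$. The points $\phi_1<\phi_2<\phi_1+\ell$ then bound arcs of lengths $\Delta$ and $\ell-\Delta$, one of which is at most $\ell/2$.

The function $Q/\varepsilon$ is continuous and independent of $\varepsilon$. It is positive on $[0,\ell/2]$, because $Z'\not\equiv0$ and $Z$ has no period in $(0,\ell)$. Call its minimum on this interval $3\kappa$, and take $\eta=\kappa$ and $\varepsilon$ small. Equation (8) at $\Delta=0$ gives $\lambda\le-2\kappa\varepsilon<0$. Adding Eq. (8) for the two arcs gives

$$
\log\frac{\Delta(t)\,[\ell-\Delta(t)]}{\Delta(0)\,[\ell-\Delta(0)]}\le2-\kappa\varepsilon t+M(t). \tag{11}
$$

The product of the two lengths thus tends to zero. Since $\Delta(t)$ is continuous, one of the two arcs shrinks to zero. Along that arc $G(\phi,\Delta)-G(\phi,0)\to0$, so Eqs. (7) and (10) give Eq. (5).

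Finally, by Eq. (6), the supremum over $t$ of the right side of Eq. (11) has a tail bound independent of the initial phases. Fix $0<\delta<\ell$. With probability tending to $1$ as $\Delta(0)\to0$, the product of the lengths stays below $\delta(\ell-\delta)$ forever. On that event $\Delta$ never reaches $\delta$, and so it is the arc that shrinks. This completes the proof of the theorem. ∎

As an illustration, take the scalar sensitivity $Z=\sin\phi$ simulated in Ref. [4]. Here $Q(\Delta)=2D\sin^2(\Delta/2)/\Delta^2$. For small $D$, any two distinct phases merge at the rate $\lambda=-D/2+o(D)$, and the zeros of $Z$ need no special attention.

When $Z$ is the full sensitivity of a smooth limit cycle $X_0(\phi)$, it obeys $Z\cdot X_0'=1$. It cannot then be constant, since $X_0'$ has zero mean. For a planar cycle, the same relation shows that $Z$ has the winding number of the tangent, namely $\pm1$, and this forces $\ell=2\pi$. Under the noise assumptions of (iii), the phase equation of a planar cycle with a $C^2$ sensitivity therefore always synchronizes completely.

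The proof used only three properties of $c$: it is periodic, of class $C^1$, and linear in $D$. It is thus unaffected by the additional drift that amplitude fluctuations contribute under strictly white noise [9], provided that this drift is $C^1$ and, for (iii), has period $\ell$. On the other hand, the proof does not extend to the leaky integrate-and-fire oscillator, where the jump of $Z$ makes $Z_\Delta$ unbounded. Nor do we estimate the error of the phase reduction itself.

We now compare the argument with earlier ones. The use of Itô's formula for the logarithm, which is Eq. (7) at $\Delta=0$, is taken from Ref. [4]. What we remove is the stationary density and everything needed to justify its use.

Sato, Doan, The and Tuan [5] prove $\lambda<0$ at every noise strength for a smooth nonconstant scalar $Z$ whose zeros are simple. They use Hörmander's condition, Birkhoff's theorem and the Fokker–Planck equation, with separate arguments according to whether $Z$ vanishes. General results on the sign of the exponent and on contraction follow from the entropy methods of Le Jan and Baxendale [10], and from the work of Malicet and Newman on random circle maps [11]. These results reach beyond weak noise, but rest on the theory of stationary measures and do not by themselves give Eq. (4).

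The work closest to ours is that of Nakao, Arai and Kawamura [6]. They found synchronization and clustering from an averaging approximation to the Fokker–Planck equation, and $\Delta^2Q(\Delta)$ is their diffusion coefficient for the phase difference. Equation (8) can be read as a pathwise version of that approximation, with an error bound valid for all times.

The individual tools are classical. The function $F$ is a perturbed test function [12], and Malicet uses a discrete-time analogue for perturbed random rotations [13]. Baxendale and Stroock studied nearby trajectories through the logarithm of their distance plus a correction [14]. Decomposition into cycles is also standard [15]. The contribution here is to obtain a single estimate for all arc lengths, including zero, and to deduce the sign and the global behavior by adding up arcs.

In conclusion, for the phase equation with a $C^2$ sensitivity and weak common noise, the theorem of Teramae and Tanaka follows from Itô's formula, polynomial approximation and the law of large numbers. For a nonconstant sensitivity and nondegenerate noise of fixed shape, the same estimate shows that the exponent is also the rate at which finite phase differences disappear, modulo the least period of the sensitivity.

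---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] B. T. Grenfell *et al.*, Nature **394**, 674 (1998).

[3] A. S. Pikovsky, Radiophys. Quantum Electron. **27**, 390 (1984).

[4] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004); arXiv:nlin/0406064.

[5] Y. Sato, T. S. Doan, N. T. The, and H. T. Tuan, arXiv:1801.02761.

[6] H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. **98**, 184101 (2007).

[7] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, Berlin, 1984).

[8] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, Berlin, 1999), Chaps. IV and IX.

[9] K. Yoshimura and K. Arai, Phys. Rev. Lett. **101**, 154101 (2008).

[10] Y. Le Jan, Ann. Inst. H. Poincaré Probab. Statist. **23**, 111 (1987); P. H. Baxendale, Probab. Theory Relat. Fields **81**, 521 (1989).

[11] D. Malicet, Commun. Math. Phys. **356**, 1083 (2017); J. Newman, arXiv:1502.07618.

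[12] G. C. Papanicolaou, D. W. Stroock, and S. R. S. Varadhan, in *Papers from the Duke Turbulence Conference* (Duke University, Durham, 1977); L. Arnold, G. Papanicolaou, and V. Wihstutz, SIAM J. Appl. Math. **46**, 427 (1986).

[13] D. Malicet, arXiv:2006.15397.

[14] P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields **80**, 169 (1988).

[15] R. Z. Khasminskii, Theory Probab. Appl. **5**, 179 (1960).
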